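# BEYOND THE FOURIER RATE IN THE NOISY CONVOLUTION MODEL WITH GAUSSIAN KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $f$ from $y(x_k)=f\star g(x_k)+\varepsilon_k$, where the $x_k$ form a grid of step $\delta$ and $g$ is the Gaussian density of variance $\tau$. If the Fourier transform of $f$ decays like $e^{-au^2/2}$, Fourier inversion has a quadratic risk of order $\delta^{a/(a+\tau)}$, up to logarithms. We show that this exponent is not optimal when $f$ also has Gaussian tails, and we find the optimal one. It is a harmonic measure, determined by a compact set of complex variances attached to the class of functions. On ellipsoids of geometrically decreasing Hermite coefficients, we obtain the exact order of the minimax risk. The Fourier-Hermite estimator of Sacko attains it, provided the basis is suitably scaled and no cut-off is used. On location-scale mixtures of normals, the exponent is given by a ratio of elliptic integrals. Adaptation to two ellipsoids costs a power of $n$ unless their variance sets are nested, and we identify this power. Finally, we obtain the corresponding exponents in density deconvolution.

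Key words: Convolution model; Hermite basis; Gaussian mixtures; Harmonic measure; Minimax rate; Adaptation

AMS Classification: 62G05 - 62G08 - 62C20 - 30C85

## 1. Introduction

Suppose that we observe

$$y(x_k)=h(x_k)+\varepsilon_k,\qquad h=f\star g,\qquad x_k=k\delta,\quad \delta=T/n,\quad k=-n,\dots,n-1, \tag{1}$$

where $g$ is a known kernel, the $\varepsilon_k$ are independent centered errors and $f$ is to be estimated in $\mathbb L^2(\mathbb R)$. For this model, Sacko (2022) proposes a Fourier-Hermite (FH) method: $h$ is estimated by least squares in the Hermite basis, and the Fourier transform of the fit is divided by that of $g$. Hermite functions decrease so fast that this division can be made without a frequency cut-off. For ordinary smooth kernels, he shows that the estimators with and without cut-off have the same rate. When $f$ and $g$ are Gaussian with variances $a$ and $\tau$, he analyzes the estimator with cut-off and obtains the rate $n^{-a/(a+\tau)}$ up to a logarithm (his Proposition 3.5). He notes that this extends to Gaussian mixtures, and that the rate can improve in the exceptional case where $h$ is proportional to the first basis function.

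The exponent $a/(a+\tau)$ is the usual one when both functions are supersmooth. Such problems are studied in density deconvolution by Pensky and Vidakovic (1999), Lacour (2006) and Butucea and Tsybakov (2008), and in sequence models by Tsybakov (2000). Hermite deconvolution estimators are studied by Comte and Genon-Catalot (2018) and Sacko (2020). On smoothness classes, they recover the rates of Fourier inversion.

Two other lines of work are closer to ours. In density deconvolution, Carrasco and Florens (2011) diagonalize Gaussian convolution by Hermite polynomials, and Wager (2015) uses this diagonalization to study local perturbations of a Gaussian density. Our Section 3 rests on the same idea. In a deterministic setting, Batenkov et al. (2019) extrapolate an entire function of order $\lambda$ observed through a window $e^{-|u|^\alpha}$, and prove optimal bounds for $\lambda<\alpha$. A function with Gaussian tails blurred by a Gaussian kernel is the critical case $\lambda=\alpha=2$, which they do not cover.

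We ask whether the frequencies that the FH estimator keeps beyond the cut-off carry information and, if they do, what the best possible rate is. The answers are as follows.

- They gain a power of $n$. Without cut-off and with a suitable scale, the FH estimator is minimax up to a constant on geometric Hermite ellipsoids (Theorem 3.2). Every kernel estimator is polynomially slower (Proposition 3.3).
- For a general family of classes, the minimax exponent is a harmonic measure (Theorem 4.2). The family includes the location-scale mixtures of normals, whose direct estimation is nearly parametric (Ghosal and van der Vaart (2001)). It also includes the classes defined by Gaussian bounds on $f$ and its Fourier transform. To our knowledge, the deconvolution exponent was not known for either, in model (1) or in density deconvolution (Theorem 5.1).
- The scale of the basis cannot be selected from the data at a logarithmic cost. We describe all pairs of exponents that one estimator can reach on two ellipsoids (Theorem 4.4).

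The main step is to rewrite deconvolution as analytic continuation with respect to the variance. The tools are classical. The change of variable $t=u^2/2$ goes back to Hardy (1933), the Borel transform is treated in Boas (1954), and the interpolation scheme follows Walsh (1969) and Bagby (1969). For the role of harmonic measure in stable analytic continuation, see Trefethen (2020).

Section 2 introduces the classes and the estimator of $h$. Section 3 deals with the FH estimator, Section 4 with general classes and adaptation, and Section 5 with density deconvolution. The proofs are in Section 6. Technical lemmas and the classical results we use are in the Appendix.

## 2. Regularity spaces and Hermite estimation of $h$

### 2.1. Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2(\mathbb R)$. We set $t^*(u)=\int e^{iux}t(x)dx$ and $\|t\|_n^2=\delta\sum_k t(x_k)^2$. For complex $v$ with $\Re v>0$, let

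$$\gamma_v(x)=(2\pi v)^{-1/2}e^{-x^2/(2v)},\qquad\text{so that}\quad \gamma_v^*(u)=e^{-vu^2/2}.$$

The closed disc of $\mathbb C$ with diameter $[a,b]$ is denoted by $D(a,b)$. In model (1) we always assume:

(**H1**) $g=\gamma_\tau$ with $\tau>0$, and the $\varepsilon_k$ are i.i.d. $\mathcal N(0,\sigma_\varepsilon^2)$ with $\sigma_\varepsilon>0$.

(**H2**) $T=T_n$ satisfies $T^2/\log n\to\infty$ and $T\le\sqrt n$.

Thus the window grows, as in Appendix B of Sacko (2022), and $\log(1/\delta)\asymp\log n$. For $T=\log n$ we have $\delta=n^{-1+o(1)}$. We put $a_\tau=a+\tau$, $b_\tau=b+\tau$ and

$$\mathcal R_n(\mathcal F)=\inf_{\widetilde f}\sup_{f\in\mathcal F}\mathbb E\|\widetilde f-f\|^2,$$

where the infimum is over all estimators. Constants $c,C$ may depend on the fixed parameters, but not on $n$ or on the element $f$ of the class.

### 2.2. The scaled Hermite basis

Let $(\varphi_j)_{j\ge0}$ be the orthonormal Hermite functions. For $w>0$, set $\varphi_j^w(x)=w^{-1/4}\varphi_j(x/\sqrt w)$ and $S_d^w=\operatorname{span}\{\varphi_j^w:j<d\}$. We use the identities

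$$\varphi_j^*=\sqrt{2\pi}\,i^j\varphi_j,\qquad \varphi_j'=\sqrt{j/2}\,\varphi_{j-1}-\sqrt{(j+1)/2}\,\varphi_{j+1}, \tag{2}$$

and Mehler's formula, valid for $0\le q<1$ and $x,y\in\mathbb C$:

$$\sum_{j\ge0}q^j\varphi_j(x)\varphi_j(y)=\frac1{\sqrt{\pi(1-q^2)}}\exp\Big(-\frac{1-q}{1+q}\frac{(x+y)^2}4-\frac{1+q}{1-q}\frac{(x-y)^2}4\Big). \tag{3}$$

Let $c_k=4^{-k}\binom{2k}k\asymp(k+1)^{-1/2}$. Integrating the generating function of the $\varphi_j^w$ against $\gamma_v$ gives

$$\langle\gamma_v,\varphi^w_{2k}\rangle=\frac{(w/\pi)^{1/4}}{\sqrt{v+w}}\sqrt{c_k}\Big(\frac{v-w}{v+w}\Big)^k,\qquad \langle\gamma_v,\varphi^w_{2k+1}\rangle=0. \tag{4}$$

### 2.3. Regularity spaces

For $0<a<b$, set

$$\|f\|_{a,b}^2=\sum_{j\ge0}q^{-j}|\langle f,\varphi_j^w\rangle|^2,\qquad w=\sqrt{ab},\quad q=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}. \tag{5}$$

Every pair $w>0$, $0<q<1$ arises in this way, and $D(a,b)=\{v:|v-w|\le q|v+w|\}$.

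**Definition 2.1.** *For $0<a<b$ and $L>0$, we define three classes of real functions.*

- *The mixture class $\mathcal M(a,b,L)$ consists of the functions $\int\gamma_v(\cdot-x_0)\,d\pi(x_0,v)$, where $\pi$ is a probability measure on $[-L,L]\times[a,b]$.*
- *The Hermite ellipsoid is $\mathcal E(a,b,L)=\{f:\|f\|_{a,b}^2\le L\}$.*
- *For $L>1$, the Hardy class is $\mathcal H(a,b,L)=\{f:|f|\le L\gamma_b,\ |f^*|\le L\gamma_a^*\}$.*

In each case $a$ measures smoothness and $b$ measures the width of the tails.

**Lemma 2.1.** *The map $f\mapsto f\star g$ is a bijection from $\{\|f\|_{a,b}<\infty\}$ onto $\{\|h\|_{a_\tau,b_\tau}<\infty\}$. It multiplies the norm by a constant.*

### 2.4. The regression estimator

As in Sacko (2022), where $w=1$, let $\widehat h_d^{\,w}=\sum_{j<d}\widehat\beta_j\varphi_j^w$ minimize $\sum_k(y(x_k)-t(x_k))^2$ over $t\in S_d^w$. Write $\beta_j=\langle h,\varphi_j^w\rangle$. The first assertion below is his eigenvalue condition (A0), for the dimensions we need.

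**Lemma 2.2.** *Fix $w>0$, $L>0$ and $0<Q<1$, and let $d=O(\log n)$. For $n$ large, $\|t\|^2\le2\|t\|_n^2$ on $S_d^w$. If moreover $\beta_j^2\le LQ^j$ for all $j$, then*

$$\max_{j<d}\mathbb E(\widehat\beta_j-\beta_j)^2\le C(Q^d+\delta).$$

## 3. Fourier-Hermite approach without cut-off

### 3.1. Estimation procedure and risk bound

For $w>\tau$, the following estimator is well defined:

$$\widehat f_d^{\,w}(x)=\frac1{2\pi}\int_{\mathbb R}e^{-iux}\frac{(\widehat h_d^{\,w})^*(u)}{g^*(u)}du .$$

For $w=1$, it is the estimator (24) of Sacko (2022).

**Proposition 3.1.** *Let $R=(w+\tau)/(w-\tau)$. Under the assumptions of Lemma 2.2, if $QR<1$, then*

$$\mathbb E\|\widehat f_d^{\,w}-f\|^2\le C(Q^d+\delta)\frac{R^d}{\sqrt d}.$$

*For $d=\lceil\log\delta/\log Q\rceil$, this bound is of order $\delta^{1-\log R/\log(1/Q)}/\sqrt{\log n}$.*

### 3.2. Rate of convergence

**Theorem 3.2.** *Let $w_\tau=\sqrt{a_\tau b_\tau}$ and*

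$$\kappa_{\mathcal E}=1-\frac{\operatorname{artanh}(\tau/w_\tau)}{\operatorname{artanh}(a_\tau/w_\tau)}. \tag{6}$$

*Then*

$$\mathcal R_n(\mathcal E(a,b,L))\asymp\frac{\delta^{\kappa_{\mathcal E}}}{\sqrt{\log n}}.$$

*This order is attained by $\widehat f_d^{\,w_\tau}$ with $d=\lceil\log\delta/\log Q\rceil$ and $Q=(w_\tau-a_\tau)/(w_\tau+a_\tau)$.*

Since artanh is strictly convex on $[0,1)$, we have $\kappa_{\mathcal E}>a/(a+\tau)$.

**Remark 1.** The gain is already present in the unscaled basis. Let $f=\gamma_s$ with $s+\tau<1$. By (4) and Proposition 3.1, the estimator $\widehat f_d^{\,1}$ reaches the exponent $1-\operatorname{artanh}(\tau)/\operatorname{artanh}(s+\tau)$. For $s=0.4$ and $\tau=0.5$ this is $0.627$, against $0.444$ in Proposition 3.5 of Sacko (2022).

### 3.3. Comparison with kernel estimators

**Proposition 3.3.** *Let $f$ be a fixed nonzero multiple of $\gamma_s$, with $s>0$. For $n$ large,*

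$$\inf_{\mathcal K\in\mathbb L^2(\mathbb R)}\mathbb E\Big\|\delta\sum_ky(x_k)\mathcal K(\cdot-x_k)-f\Big\|^2\ge c\,\frac{\delta^{s/(s+\tau)}}{\sqrt{\log n}}.$$

Each class of Definition 2.1 contains a nonzero multiple of $\gamma_s$ for every $s\in(a,b)$. Hence no Fourier multiplier applied to the data improves on the exponent $a/(a+\tau)$, even one chosen with knowledge of $f$.

## 4. Complex variance strategy for the estimation of $f$

### 4.1. The variance set of a class

For $f\in\mathbb L^2(\mathbb R)$ and $\Re z<0$, define $Bf=(B_0f,B_1f)$ by

$$B_0f(z)=\frac12\int|u|f^*(u)e^{zu^2/2}du,\qquad B_1f(z)=\frac i2\int\operatorname{sgn}(u)f^*(u)e^{zu^2/2}du.$$

These are Laplace transforms in $t=u^2/2$, built on the even and odd parts of $f^*$. Hence $B$ is injective. By the Cauchy-Schwarz inequality, $|Bf(z)|\le C\|f\|$ locally uniformly in $\{\Re z<0\}$. Moreover,

$$B\gamma_v(z)=\Big(\frac1{v-z},0\Big),\qquad B\gamma_v'(z)=\Big(0,\frac1{v-z}\Big),\qquad Bf(z)=Bh(z+\tau)\quad(\Re z<-\tau). \tag{7}$$

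So the singularities of $Bf$ are the variances present in $f$. The data give $Bf$ on $\{\Re z<-\tau\}$, and recovering $f$ amounts to continuing it to $\{\Re z<0\}$.

Let $\Omega=\{\Re z>-\tau\}$ and $\Omega_+=\Omega\cap\{\Re z>0\}$. We call $K\subset\Omega_+$ *admissible* if it is a finite union of compact convex sets, none reduced to a point, and $\mathbb C\setminus K$ is connected. Let $p_K$ be the continuous function on the Riemann sphere which equals $1$ on $K$, vanishes outside $\Omega$ and is harmonic in $\Omega\setminus K$. We set

$$\kappa(K)=1-\max_{t\in\mathbb R}p_K(it)\in(0,1). \tag{8}$$

This is the smallest probability that a planar Brownian motion, started on the imaginary axis, leaves $\Omega$ before hitting $K$.

**Definition 4.1.** *A class $\mathcal F\subset\mathbb L^2(\mathbb R)$ of real functions has the admissible set $K$ as variance set if the following two conditions hold.*

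(**V1**) *For $f\in\mathcal F$, $Bf$ extends holomorphically to $\mathbb C\setminus K$ and tends to $0$ at infinity. The function $\sup_{f\in\mathcal F}|Bf|$ is locally bounded on $\mathbb C\setminus K$.*

(**V2**) *For every $\eta>0$ there are $c>0$ and an admissible $K'\subset K$ with $\kappa(K')\le\kappa(K)+\eta$, such that $c\phi$ is a difference of two elements of $\mathcal F$ for every finite sum*

$$\phi=\Re\sum_j\lambda_j\gamma_{v_j},\qquad v_j\in K',\quad\sum_j\lambda_j=0,\quad\sum_j|\lambda_j|\le1. \tag{9}$$

**Proposition 4.1.** *The classes $\mathcal M(a,b,L)$, $\mathcal E(a,b,L)$ and $\mathcal H(a,b,L)$ have as variance sets, respectively, the segment $[a,b]$, the disc $D(a,b)$ and the set $D(0,b)\cap\{\Re v\ge a\}$.*

Assume (V1), and let $\Gamma$ be a cycle in $\{\Re v>0\}\setminus K$ winding once around $K$. Then

$$f=-\frac1{2\pi i}\int_\Gamma\big(B_0f(v)\,\gamma_v+B_1f(v)\,\gamma_v'\big)dv. \tag{10}$$

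Indeed, both sides have the same image under $B$, by (7) and Cauchy's formula.

### 4.2. Estimation strategy

By (10), (4) and (2), there is $Q<1$ such that $\langle h,\varphi_j\rangle^2\le CQ^j$ uniformly on $\mathcal F$. We take $d=\lceil\log\delta/\log Q\rceil$ and estimate $Bf$ on $\{\Re z<-\tau\}$ by

$$\widehat B(z)=B\widehat h_d^{\,1}(z+\tau).$$

For $v\in\Omega$, the Möbius map $\psi_v(z)=(z-v)/(z+\bar v+2\tau)$ sends $\Omega$ onto the unit disc. Let $v_1,\dots,v_m\in K$ maximize $\prod_{j\ne l}|\psi_{v_j}(v_l)|$, and put $\Pi_m=\prod_j\psi_{v_j}$. Let $\Gamma_1$ be a circle separating $\overline\Omega$ from the poles of all the $\psi_v$, $v\in K$, oriented with $\Omega$ on its left. We define

$$\check f_m=\Re\sum_{j=1}^m\big(\widehat\lambda_{0,j}\gamma_{v_j}+\widehat\lambda_{1,j}\gamma_{v_j}'\big),\qquad \widehat\lambda_{\nu,j}=\frac1{2\pi i}\int_{\Gamma_1}\frac{\widehat B_\nu(v)\,\Pi_m(v)}{(v_j-v)\,\Pi_m'(v_j)}dv. \tag{11}$$

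This estimator is linear in the data and does not depend on the choice of $\Gamma_1$. Its weights are those for which $\sum_j\widehat\lambda_{\nu,j}/(v_j-z)$ interpolates $\widehat B_\nu$ at the mirror images of the $v_j$ in $\partial\Omega$.

### 4.3. Rate of convergence

Let $V>0$ be the minimal Green energy of $K$ in $\Omega$ (see Theorem B.1).

**Theorem 4.2.** *If $\mathcal F$ has variance set $K$, then*

$$\mathcal R_n(\mathcal F)=\delta^{\kappa(K)+o(1)}.$$

*The upper bound needs only* (V1). *It is attained by $\check f_m$ with $m=\lceil\log(1/\delta)/(2V)\rceil$.*

Let $J(x,k)=\int_0^x[(1-t^2)(1-k^2t^2)]^{-1/2}dt$ be the elliptic integral of the first kind.

**Corollary 4.3.** *The minimax exponents of the three classes do not depend on $L$. They satisfy*

$$\frac a{a+\tau}<\kappa_{\mathcal H}<\kappa_{\mathcal E}<\kappa_{\mathcal M}=1-\frac{J(\tau/a_\tau,\ a_\tau/b_\tau)}{J(1,\ a_\tau/b_\tau)}<1 .$$

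| Class | Variance set | Exponent | Value for $a=\tau=1$, $b=3$ |
|---|---|---|---|
| $\mathcal M$ | $[a,b]$ | $\kappa_{\mathcal M}$ | $0.686$ |
| $\mathcal E$ | $D(a,b)$ | formula (6) | $0.581$ |
| $\mathcal H$ | $D(0,b)\cap\{\Re v\ge a\}$ | formula (8) | between $0.5$ and $0.581$ |

TABLE 1. Minimax exponents. For these parameters, the exponent of Fourier inversion is $0.5$.

We have no closed form for $\kappa_{\mathcal H}$. Comparison with discs shows that it tends to $a/(a+\tau)$ as $b\to\infty$. It tends to $1$ as $b\downarrow a$, the threshold of Hardy's uncertainty principle. Note also that Theorem 4.2, unlike Theorem 3.2, does not identify logarithmic factors.

### 4.4. Adaptive estimation

The best scale $w_\tau$ depends on the class, so one would like to select it from the data. Consider two ellipsoids $\mathcal E_l=\mathcal E(a_l,b_l,L_l)$, $l=1,2$. Set $D_l=D(a_l,b_l)$, $\kappa_l=\kappa(D_l)$ and $\kappa_{12}=\kappa(D_1\cup D_2)$. We call $(s_1,s_2)$ *attainable* if one sequence of estimators has maximal risk at most $\delta^{s_l+o(1)}$ on $\mathcal E_l$ for both $l=1$ and $l=2$.

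**Theorem 4.4.** *The pair $(s_1,s_2)$ is attainable if and only if*

$$s_1\le\kappa_1,\qquad s_2\le\kappa_2,\qquad\min(s_1,s_2)\le\kappa_{12}.$$

*In particular, $(\kappa_1,\kappa_2)$ is attainable if and only if one of the intervals $[a_1,b_1]$, $[a_2,b_2]$ contains the other.*

Suppose the intervals are not nested, and take the two FH estimators given by Theorem 3.2. Then no procedure has, throughout $\mathcal E_1\cup\mathcal E_2$, a risk within a factor $n^{o(1)}$ of the better of the two. This rules out such an oracle inequality for any selection or aggregation rule. Polynomial costs of adaptation are known for linear functionals over non-nested classes (Cai and Low (2005)). Here the cost arises for the integrated risk.

## 5. Density deconvolution

Suppose now that we observe $Z_l=X_l+\xi_l$, $l=1,\dots,n$. The $X_l$ have density $f$, the $\xi_l$ have density $\gamma_\tau$, and all these variables are independent. The tails of $h$ are now observed with a smaller variance, and this changes the domain. Define $\kappa^\circ(K)$ by (8), with $\Omega$ replaced by

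$$\Omega^\circ=\{z:|z-b|<b_\tau\}=\Big\{z:\Re\frac1{z+\tau}>\frac1{2b_\tau}\Big\}. \tag{12}$$

**Theorem 5.1.** *Let $\mathcal F$ be $\mathcal M(a,b,L)$ or the set of probability densities in $\mathcal H(a,b,L)$. Let $K$ be the corresponding set in Proposition 4.1. The minimax integrated quadratic risk over $\mathcal F$ is $n^{-\kappa^\circ(K)+o(1)}$, and $\kappa^\circ(K)>\kappa(K)>a/(a+\tau)$. For the mixture class,*

$$\kappa^\circ([a,b])=1-\frac{J(x,k)}{J(1,k)},\qquad k=\frac{a+\tau}{2b+\tau-a},\quad x=\frac{\tau}{k(2b+\tau)}.$$

For the parameters of Table 1, this exponent is $0.725$.

## 6. Proofs

### 6.1. Proofs of Section 2

*Proof of Lemma 2.1.* By (3), the Hilbert space defined by (5) has the reproducing kernel

$$k_{a,b}(x,y)=\sum_jq^j\varphi_j^w(x)\varphi_j^w(y)=C\exp\Big(-\frac{(x+y)^2}{4b}-\frac{(x-y)^2}{4a}\Big).$$

This is a multiple of the centered Gaussian density on $\mathbb R^2$ with variances $b$ and $a$ along the two diagonals. Convolution with $g$ is injective. Its image, with the transported norm, has the orthonormal basis $(q^{j/2}\varphi_j^w\star g)_j$. Its reproducing kernel is therefore $k_{a,b}\star(g\otimes g)$, a multiple of $k_{a_\tau,b_\tau}$. A reproducing kernel determines its space and its norm. □

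*Proof of Lemma 2.2.* Comparing $\delta t(x_k)^2$ with the integral of $t^2$ over $[x_k,x_k+\delta]$ gives

$$\Big|\|t\|_n^2-\int_{-T}^Tt^2\Big|\le2\delta\|t\|\|t'\|. \tag{13}$$

Let $t\in S_d^w$. By (2), $\|t'\|\le C\sqrt d\|t\|$. By the Cauchy-Schwarz inequality and (3) with $q=1/2$, we have $t(x)^2\le C2^de^{-x^2/(3w)}\|t\|^2$. Under (H2), it follows that $\|t\|_n^2=(1+o(1))\|t\|^2$ uniformly on $S_d^w$. This proves the first assertion.

The covariance matrix of $(\widehat\beta_j)$ is $\sigma_\varepsilon^2\delta\Psi_d^{-1}$, where $\Psi_d$ is the Gram matrix of $(\varphi_j^w)_{j<d}$ for $\|\cdot\|_n$. Hence $\operatorname{Var}\widehat\beta_j\le2\sigma_\varepsilon^2\delta$.

Let $r=\sum_{j\ge d}\beta_j\varphi_j^w$, so that $\|r\|\le CQ^{d/2}$ and $\|r'\|\le C\sqrt d\,Q^{d/2}$. The function $\sum_{j<d}(\mathbb E\widehat\beta_j-\beta_j)\varphi_j^w$ is the projection of $r$ on $S_d^w$ for $\|\cdot\|_n$. Its squared $\mathbb L^2$ norm is thus at most $2\|r\|_n^2$, which is at most $CQ^d$ by (13). □

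### 6.2. Proofs of Section 3

*Proof of Proposition 3.1.* Define $e_j\in\mathbb L^2(\mathbb R)$ by $e_j^*=(\varphi_j^w)^*/g^*$, and let $\rho=\tau/w$. By (2), $\|e_j\|^2=\int\varphi_j(x)^2e^{\rho x^2}dx$. For $0\le q<1/R$, formula (3) gives

$$\sum_jq^j\|e_j\|^2=\big[(1-\rho)(1-q)(1-Rq)\big]^{-1/2}.$$

Therefore

$$\|e_j\|^2=(1-\rho)^{-1/2}\sum_{l=0}^jc_lc_{j-l}R^{j-l}\asymp\frac{R^j}{\sqrt{j+1}}. \tag{14}$$

Since $QR<1$, the series $\sum_j\beta_je_j$ converges in $\mathbb L^2$. Its convolution with $g$ is $h$, so its sum is $f$. Also $\widehat f_d^{\,w}=\sum_{j<d}\widehat\beta_je_j$. Minkowski's inequality and Lemma 2.2 yield

$$\big(\mathbb E\|\widehat f_d^{\,w}-f\|^2\big)^{1/2}\le C(Q^d+\delta)^{1/2}\sum_{j<d}\|e_j\|+C\sum_{j\ge d}Q^{j/2}\|e_j\|.$$

By (14), the two sums are of order $R^{d/2}d^{-1/4}$ and $(QR)^{d/2}d^{-1/4}$. □

*Proof of Theorem 3.2.* Take $w=w_\tau$. Lemma 2.1 gives $\beta_j^2\le CQ^j$ on $\mathcal E(a,b,L)$. We have $\log R=2\operatorname{artanh}(\tau/w_\tau)$ and $\log(1/Q)=2\operatorname{artanh}(a_\tau/w_\tau)$. Thus $QR<1$, and Proposition 3.1 gives the upper bound.

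For the lower bound, let $f_\pm=\pm cQ^{d/2}e_d$ with the same $d$. For $c$ small, these functions belong to the ellipsoid by Lemma 2.1. The Kullback divergence between the two laws is $2c^2Q^d\|\varphi_d^w\|_n^2/(\sigma_\varepsilon^2\delta)$, which is bounded by (13). By (14), $\|f_+-f_-\|^2\asymp\delta^{\kappa_{\mathcal E}}/\sqrt{\log n}$. We conclude by Theorem B.2. □

*Proof of Proposition 3.3.* The Fourier transform of the estimator is $\mathcal K^*Y$, where $Y(u)=\delta\sum_ky(x_k)e^{iux_k}$. The variance of $Y(u)$ is $\Sigma=2T\delta\sigma_\varepsilon^2$, which exceeds $\delta$ for $n$ large. Minimizing over the value of $\mathcal K^*(u)$ gives

$$\mathbb E|\mathcal K^*(u)Y(u)-f^*(u)|^2\ge\frac{|f^*(u)|^2\,\Sigma}{\Sigma+|\mathbb EY(u)|^2}.$$

Define $u_n>0$ by $e^{-(s+\tau)u_n^2}=\delta$. For $u\in[u_n,u_n+1/u_n]$,

$$|\mathbb EY(u)|\le|h^*(u)|+C\delta(1+u)+\int_{|x|>T}|h|\le C\sqrt\delta,\qquad |f^*(u)|^2\ge c\,\delta^{s/(s+\tau)}.$$

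It remains to integrate over this interval, whose length is of order $1/\sqrt{\log n}$. □

### 6.3. Proofs of Section 4

We use two technical lemmas, proved in Appendix A.

**Lemma 6.1.** *Let $0\le a'<b'$ and $f\in\mathbb L^2(\mathbb R)$. Suppose that $f^*$ is entire and $|f^*(x+iy)|\le C_0e^{(b'y^2-a'x^2)/2}$. Then $Bf$ extends holomorphically to $\mathbb C\setminus D(a',b')$ and tends to $0$ at infinity. Moreover, $|Bf(z)|$ is bounded in terms of $C_0$, $b'-a'$ and a lower bound on the distance from $z$ to the disc.*

The next three lemmas hold both for the half-plane $\Omega$ and for the disc $\Omega^\circ$. In the second case, $\Omega$ and $\kappa$ stand for $\Omega^\circ$ and $\kappa^\circ$, and

$$\psi_v(z)=\frac{b_\tau(z-v)}{b_\tau^2-(\bar v-b)(z-b)}.$$

In both cases $|\psi_v(\infty)|\ge1$. Also, $|\psi_v(z)/(z-v)|$ is bounded above and away from zero when $v$ and $z$ stay in a compact subset of $\Omega$. We write $\kappa=\kappa(K)$.

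**Lemma 6.2.** *For $K$ admissible, $|\Pi_m'(v_j)|\ge ce^{-mV}$ for all $m$ and $j$. Moreover, $-m^{-1}\log|\Pi_m|\to Vp_K$ locally uniformly in $\Omega\setminus K$.*

The following two statements give the upper and lower bounds.

**Lemma 6.3.** *Assume* (V1) *and let $0<\eta<\kappa$. The circle $\Gamma_1$ can be chosen so that, for $m$ large, all $f\in\mathcal F$ and every continuous $\widehat B$ on $\Gamma_1$, the function (11) satisfies*

$$\|\check f_m-f\|\le Ce^{-mV(\kappa-4\eta)}+Ce^{mV(1-\kappa+3\eta)}\int_{\Gamma_1}|\widehat B-Bf|\,|dv|.$$

*Proof.* We first choose three contours, independent of $m$.

By the maximum principle, $p_K\le1-\kappa$ outside $\Omega_+$. Hence $\{p_K\ge1-\kappa+\eta\}$ is a compact subset of the convex open set $\Omega_+$, and it contains $K$. Let $\Gamma_*\subset\Omega_+$ be a convex polygon surrounding it.

Let $U$ be the part of $\{p_K>1-\eta\}$ lying strictly inside $\Gamma_*$. Let $\Gamma_0$ be a cycle in $U\setminus K$ with index $1$ on $K$ and index $0$ outside $U$.

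Finally, $|\psi_v|\le1$ on the closure of $\Omega$ in the sphere. By compactness, we can choose $\Gamma_1$ so that $|\psi_v|\le e^{V\eta}$ on $\Gamma_1$ for all $v\in K$.

By Lemma 6.2, for $m$ large,

$$|\Pi_m|\le e^{-mV(1-2\eta)}\text{ on }\Gamma_0,\qquad|\Pi_m|\ge e^{-mV(1-\kappa+2\eta)}\text{ on }\Gamma_*,\qquad|\Pi_m|\le e^{mV\eta}\text{ on }\Gamma_1. \tag{15}$$

For a continuous function $A$ on $\Gamma_1$, set

$$I_mA(z)=\frac1{2\pi i}\int_{\Gamma_1}\frac{A(v)}{z-v}\Big(1-\frac{\Pi_m(v)}{\Pi_m(z)}\Big)dv.$$

As a function of $z$, the integrand is rational, vanishes at infinity and has only simple poles at the $v_j$. Computing the residues gives $I_m\widehat B_\nu(z)=\sum_j\widehat\lambda_{\nu,j}/(v_j-z)$. By (7), $I_m\widehat B$ is the image under $B$ of the sum in (11) before taking the real part. Since $f$ is real, (10) gives

$$\|\check f_m-f\|\le C\max_{\Gamma_*}|I_m(\widehat B-Bf)|+C\max_{\Gamma_*}|I_mBf-Bf|.$$

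By (15), the first term is bounded by the second term of the lemma.

Now let $z\in\Gamma_*$ and $A=Bf$. As a function of $v$, the integrand is holomorphic off $K$ on the side of $\Gamma_1$ containing $\Omega$. In the half-plane case it is $O(v^{-2})$ at infinity. We may therefore replace $\Gamma_1$ by $\Gamma_0$. Cauchy's formula then gives

$$Bf(z)-I_mBf(z)=\frac1{2\pi i}\int_{\Gamma_0}\frac{Bf(v)}{z-v}\frac{\Pi_m(v)}{\Pi_m(z)}dv.$$

By (V1) and (15), this is $O(e^{-mV(\kappa-4\eta)})$. □

**Lemma 6.4.** *Let $K$ be admissible and $0<\eta<1$. There is a circle $\Gamma\subset\Omega$ such that, for $m$ large, some function $\phi_m$ of the form (9), with $K'=K$, satisfies*

$$\|\phi_m\|\ge e^{-mV(\kappa+\eta)},\qquad|\phi_m\star g(x)|\le e^{-mV(1-\eta)}\max_{v\in\Gamma}|\gamma_{v+\tau}(x)|\quad(x\in\mathbb R).$$

*Proof.* Consider the rational function

$$\Lambda(z)=\frac{c\,e^{-mV}}m\cdot\frac{\psi_{v_1}(z)\psi_{v_2}(z)}{(z-v_1)(z-v_2)\,\Pi_m(z)}.$$

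Its poles are the $v_j$, they are simple, and $\Lambda(z)=O(z^{-2})$ at infinity. Thus $\Lambda(z)=\sum_j\lambda_j/(v_j-z)$ with $\sum_j\lambda_j=0$. By Lemma 6.2, $\sum_j|\lambda_j|\le1$ if $c$ is small. By the same lemma,

$$m^{-1}\log|\Lambda|\to-V(1-p_K)\quad\text{locally uniformly in }\Omega\setminus K. \tag{16}$$

Let $\phi=\sum_j\lambda_j\gamma_{v_j}$, so that $B_0\phi=\Lambda$. Fix $z_*\in\Omega$ with $\Re z_*<0$ and $p_K(z_*)>1-\kappa-\eta$. Then (16) gives, for $m$ large,

$$\|\phi\|\ge c|\Lambda(z_*)|\ge2e^{-mV(\kappa+\eta)}.$$

Let $\Gamma\subset\Omega$ be a circle surrounding the compact set $\{p_K\ge\eta\}$. The map $v\mapsto\gamma_{v+\tau}(x)$ is holomorphic in $\Omega$, so

$$\phi\star g(x)=\sum_j\lambda_j\gamma_{v_j+\tau}(x)=-\frac1{2\pi i}\int_\Gamma\Lambda(v)\gamma_{v+\tau}(x)\,dv.$$

Since $\max_\Gamma p_K<\eta$, (16) gives the second bound for $\phi$. We take for $\phi_m$ whichever of $\Re\phi$ and $\Re(i\phi)$ has the larger norm. □

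*Proof of Theorem 4.2.* By Lemma 2.2, $\mathbb E\|\widehat h_d^{\,1}-h\|^2\le C\delta\log n$ on $\mathcal F$. By (7), $\mathbb E|\widehat B-Bf|^2\le C\delta\log n$ uniformly on any fixed $\Gamma_1$. As $e^{-2mV}\asymp\delta$, Lemma 6.3 gives

$$\sup_{f\in\mathcal F}\mathbb E\|\check f_m-f\|^2\le C\delta^{\kappa-4\eta}+C\delta^{\kappa-3\eta}\log n.$$

This holds for all small $\eta$, which proves the upper bound.

For the lower bound, take $K'$ and $c$ from (V2), and let $V'$ be the minimal energy of $K'$. Apply Lemma 6.4 to $K'$ with $m=\lceil\log(1/\delta)/(2V'(1-\eta))\rceil$. We obtain $f_0,f_1\in\mathcal F$ with $f_1-f_0=c\phi_m$, and

$$\|f_1-f_0\|^2\ge c\,\delta^{(\kappa+2\eta)/(1-\eta)},\qquad|(f_1-f_0)\star g|\le C\sqrt\delta\max_{v\in\Gamma}|\gamma_{v+\tau}|. \tag{17}$$

The last maximum is at most $Ce^{-cx^2}$. The Kullback divergence $\|(f_1-f_0)\star g\|_n^2/(2\sigma_\varepsilon^2\delta)$ is therefore bounded. Apply Theorem B.2 and let $\eta\to0$. □

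*Proof of Proposition 4.1.* We treat the three classes in turn.

*Mixtures.* For $|x_0|\le L$, $u=x+iy$ and any $\eta>0$,

$$|e^{ix_0u-vu^2/2}|\le e^{L^2/(2\eta)}e^{((v+\eta)y^2-vx^2)/2}.$$

By Lemma 6.1, $B[\gamma_v(\cdot-x_0)]$ is holomorphic off $\{v\}$ and vanishes at infinity. It is bounded at any positive distance from $v$, uniformly in $(x_0,v)$. Integration against $\pi$ gives (V1).

For (V2), take $K'=[a,b]$ and $c=1$. We may assume that the $\lambda_j$ are real. Put $\ell=\sum_j\lambda_j^+=\sum_j\lambda_j^-\le1/2$. Then $\phi=f_1-f_0$ with

$$f_1=\sum_j\lambda_j^+\gamma_{v_j}+(1-\ell)\gamma_b,\qquad f_0=\sum_j\lambda_j^-\gamma_{v_j}+(1-\ell)\gamma_b.$$

*Ellipsoids.* Apply the Cauchy-Schwarz inequality and (3) at $(\sqrt w\,u,\sqrt w\,\bar u)$. This shows that $f^*$ is entire and

$$|f^*(u)|^2\le L\sum_jq^j|(\varphi_j^w)^*(u)|^2=Ce^{by^2-ax^2}.$$

Lemma 6.1 gives (V1).

For (V2), take $K'=D(a',b')$ with $a<a'<b'<b$. By (4), $\|\gamma_v\|_{a,b}$ is bounded on $K'$, so $c\phi$ lies in the ellipsoid for $c$ small. With $Q$ as in Theorem 3.2, we have on $\Omega$

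$$p_{D(a,b)}(z)=\min\Big\{1,\ \frac1{\log(1/Q)}\log\Big|\frac{z+\tau+w_\tau}{z+\tau-w_\tau}\Big|\Big\}. \tag{18}$$

Its maximum on the imaginary axis is at $0$. Hence $\kappa(D(a,b))=\kappa_{\mathcal E}$, which is continuous in $(a,b)$. This proves (V2).

*Hardy classes.* The bound on $f^*$ shows that the integrals defining $Bf$ converge for $\Re z<a$, with locally uniform bounds. The bound on $f$ gives $|f^*(x+iy)|\le Le^{by^2/2}$, so Lemma 6.1 extends $Bf$ to the complement of $D(0,b)$. The two extensions agree on the connected set $\{\Re z<a\}\setminus D(0,b)$. This gives (V1).

For $v\in K$ we have $\Re v\ge a$ and $\Re(1/v)\ge1/b$. Hence $|\gamma_v^*|\le\gamma_a^*$ and $|\gamma_v|\le\sqrt{b/a}\,\gamma_b$. So (V2) holds with $K'=K$, $c=\sqrt{a/b}\min(1,L-1)$, $f_0=\gamma_b$ and $f_1=\gamma_b+c\phi$. □

*Proof of Corollary 4.3.* Let $K\subsetneq K'$ be admissible. On the connected set $\Omega\setminus K$, the function $p_{K'}-p_K$ is nonnegative, superharmonic and not identically zero. It is therefore positive, and

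$$K\subsetneq K'\ \Longrightarrow\ \kappa(K')<\kappa(K). \tag{19}$$

This gives $\kappa_{\mathcal H}<\kappa_{\mathcal E}<\kappa_{\mathcal M}$. If $K\subset\{\Re v\ge a\}$, the maximum principle also gives $p_K(z)<(\Re z+\tau)/(a+\tau)$ on $\Omega\setminus K$. Thus $\kappa(K)>a/(a+\tau)$.

Let $K=[a,b]$ and $k=a_\tau/b_\tau$. For real $v>0$, $-\log|\psi_v(it)|$ decreases with $|t|$. By Theorem B.1, $p_K(it)$ is maximal at $t=0$. The Schwarz-Christoffel map $z\mapsto J((z+\tau)/a_\tau,k)$ sends the upper half of $\Omega$ onto a rectangle. Its real part is $0$ on $\{\Re z=-\tau\}$ and $J(1,k)$ on $[a,b]$, and it has zero normal derivative on the rest of the real half-line. By reflection, this real part equals $J(1,k)\,p_K$. Evaluating at $z=0$ gives $\kappa_{\mathcal M}$. □

*Proof of Theorem 4.4.* *Necessity.* Theorem 3.2 gives $s_l\le\kappa_l$. The set $K=D_1\cup D_2$ is admissible. Let $K'=D_1'\cup D_2'$, where $D_l'$ is a slightly smaller disc concentric with $D_l$. By (18), we can arrange that $p_{K'}\ge\max_lp_{D_l'}\ge1-\eta$ on $K$. Then $p_{K'}\ge(1-\eta)p_K$ everywhere, so $\kappa(K')\le\kappa_{12}+\eta$.

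Split a sum (9) according to the disc containing $v_j$. By (4), this writes $c\phi$ as the difference of an element of $\mathcal E_1$ and an element of $\mathcal E_2$. Thus $\mathcal E_1\cup\mathcal E_2$ satisfies (V2) for $K$, and it clearly satisfies (V1). Theorem 4.2 gives $\min(s_1,s_2)\le\kappa_{12}$.

*Sufficiency.* By symmetry, it is enough to attain $(\kappa_1,\kappa_{12})$. We use the comparison of Lepski (1991). Let $\widehat f$ be the estimator of Theorem 3.2 for $\mathcal E_1$, and $\check f$ that of Theorem 4.2 for $\mathcal E_1\cup\mathcal E_2$. Let $\rho_n=\delta^{\kappa_{12}+o(1)}$ be the larger of their maximal risks on these respective classes. Set

$$\widetilde f=\widehat f\quad\text{if }\|\widehat f-\check f\|\le2\sqrt{\rho_n}(1+\log n),\qquad\widetilde f=\check f\quad\text{otherwise}.$$

On $\mathcal E_2$, the risk of $\widetilde f$ is at most $C\rho_n\log^2n$. On $\mathcal E_1$, the difference $\widehat f-\check f$ is a Gaussian vector with $\mathbb E\|\widehat f-\check f\|^2\le4\rho_n$. By Theorem B.3, the second case has probability at most $e^{-(\log n)^2/2}$. It contributes at most $\sqrt3\rho_ne^{-(\log n)^2/4}$ to the risk, which is negligible.

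Finally, (19) shows that $\kappa_{12}=\min(\kappa_1,\kappa_2)$ if and only if one disc contains the other. □

### 6.4. Proof of Theorem 5.1

We apply Lemmas 6.3 and 6.4 in $\Omega^\circ$, with $\delta=1/n$.

*Upper bound.* Fix $\eta$ and the circle $\Gamma_1$ of Lemma 6.3. Choose $b'>b$ so close to $b$ that $\Gamma_1\subset\{|z-b'|>W\}$, where $W=b'+\tau$. On both classes, $h\le C\gamma_W$.

Let $\mathrm{He}_j$ be the Hermite polynomials defined by $e^{sx-s^2/2}=\sum_j\mathrm{He}_j(x)s^j/j!$. Then $\mathbb E\,\mathrm{He}_j(Z_1/\sqrt W)^2\le Cj!$. With $M_j=\mathbb E\,\mathrm{He}_j(Z_1/\sqrt W)$, we have

$$f^*(u)e^{b'u^2/2}=\mathbb E\,e^{iuZ_1+Wu^2/2}=\sum_jM_j\frac{(iu\sqrt W)^j}{j!}.$$

Termwise integration for real $z<-\tau$ gives

$$B_\nu f(z)=(-\sqrt W)^\nu\sum_{k\ge0}\frac{(-2W)^kk!}{(2k+\nu)!}\frac{M_{2k+\nu}}{(b'-z)^{k+1}},\qquad\nu=0,1.$$

Since $2^kk!/\sqrt{(2k)!}=c_k^{-1/2}\le C(k+1)^{1/4}$, the series converges absolutely for $|z-b'|>W$. This justifies the integration and extends the identity to that region.

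Define $\widehat B$ by replacing each $M_j$ by its empirical mean. The same bound and Minkowski's inequality show that this series converges uniformly on $\Gamma_1$ almost surely, and that $\mathbb E|\widehat B-Bf|^2\le C/n$ there. With $m=\lceil\log n/(2V)\rceil$, Lemma 6.3 bounds the risk by $Cn^{-\kappa^\circ(K)+4\eta}$.

*Lower bound.* For both classes, the functions $f_0,f_1$ constructed in the proof of Proposition 4.1 are probability densities, and $f_0\star g\ge\gamma_{b_\tau}/2$. With Lemma 6.4 they satisfy (17), with $\kappa^\circ(K)$ in place of $\kappa$. The Kullback divergence between the two samples is at most

$$n\int\frac{((f_1-f_0)\star g)^2}{f_0\star g}\le C\int\max_{v\in\Gamma}\exp\Big(-x^2\,\Re\frac1{v+\tau}+\frac{x^2}{2b_\tau}\Big)dx.$$

This is finite by (12), because $\Gamma$ is a compact subset of $\Omega^\circ$. Apply Theorem B.2 and let $\eta\to0$.

*The exponent.* Since $\Omega^\circ\subsetneq\Omega$, the strong maximum principle gives $\kappa^\circ(K)>\kappa(K)$. The map $\zeta=(z+\tau)/(2b+\tau-z)$ sends $\Omega^\circ$ onto $\{\Re\zeta>0\}$ and $[a,b]$ onto $[k,1]$. It sends $0$ to $\zeta_0=\tau/(2b+\tau)$, and the imaginary axis into $\{\Re\zeta\le\zeta_0\}$. For $s\in[k,1]$, the Green function $\log|(\zeta+s)/(\zeta-s)|$ attains its maximum over $\{0\le\Re\zeta\le\zeta_0\}$ at $\zeta_0$. The formula now follows from the computation in Corollary 4.3. □

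## References

Bagby, T. (1969). On interpolation by rational functions. *Duke Math. J.*, 36:95–104.

Batenkov, D., Demanet, L., and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems*, 35:015011.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.*, 52.

Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.*, 33:2311–2343.

Carrasco, M. and Florens, J.-P. (2011). A spectral method for deconvolving a density. *Econometric Theory*, 27:546–581.

Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.*, 47:273–296.

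Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29:1233–1263.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *J. London Math. Soc.*, 8:227–231.

Lacour, C. (2006). Rates of convergence for nonparametric deconvolution. *C. R. Math. Acad. Sci. Paris*, 342:877–882.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466.

Pensky, M. and Vidakovic, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.*, 27:2033–2053.

Sacko, O. (2020). Hermite density deconvolution. *ALEA Lat. Am. J. Probab. Math. Stat.*, 17:419–443.

Sacko, O. (2022). Hermite estimation in noisy convolution model. Preprint, MAP5, Université de Paris.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

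Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.*, 60:901–915.

Tsybakov, A. B. (2000). On the best rate of adaptive estimation in some inverse problems. *C. R. Acad. Sci. Paris Sér. I*, 330:835–840.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wager, S. (2015). The efficiency of density deconvolution. arXiv preprint.

Walsh, J. L. (1969). *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. American Mathematical Society.

## Appendix A. Proof of technical lemmas

*Proof of Lemma 6.1.* Write $f^*(u)=F_0(u^2/2)-iuF_1(u^2/2)$, with $F_0$ and $F_1$ entire. Then $B_\nu f(z)=\int_0^\infty F_\nu(t)e^{zt}dt$.

If $t=u^2/2$ and $u=x+iy$, then $x^2=|t|+\Re t$ and $y^2=|t|-\Re t$. Let $z_0=(a'+b')/2$ and $r=(b'-a')/2$. The assumption gives $|F_\nu(t)e^{z_0t}|\le Ce^{r|t|}$ for $|t|\ge1$, and then for all $t$ by the maximum principle. By Cauchy's inequalities, $F_\nu(t)e^{z_0t}=\sum_kA_kt^k/k!$ with $|A_k|\le C\sqrt{k+1}\,r^k$.

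For real $z<0$, termwise integration gives $B_\nu f(z)=\sum_kA_k(z_0-z)^{-k-1}$. This series converges for $|z-z_0|>r$ and satisfies the stated bound. □

*Proof of Lemma 6.2.* We use the notation of Theorem B.1. The quantity $|\psi_v(z)|$ is symmetric in $(v,z)$. Hence $v_j$ minimizes $z\mapsto\sum_{l\ne j}G(z,v_l)$ over $K$. The mean of this function under $\mu$ is $(m-1)V$, so

$$\sum_{l\ne j}G(v_j,v_l)\le(m-1)V.$$

Since $|\psi_v'(v)|\ge c$ on $K$, the first assertion follows.

Let $\mu_m$ be the uniform measure on $\{v_1,\dots,v_m\}$. For every $N>0$, the last display gives $\iint\min(G,N)\,d\mu_m\,d\mu_m\le V+N/m$. Every weak limit of $(\mu_m)$ thus has energy at most $V$, and so equals $\mu$. Since $G$ is continuous on $(\Omega\setminus K)\times K$, the functions $-m^{-1}\log|\Pi_m|=\int G(\cdot,v)\,d\mu_m(v)$ converge locally uniformly to $Vp_K$ in $\Omega\setminus K$. □

## Appendix B. Some classical results

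**Theorem B.1** (Green equilibrium measure; Saff and Totik (1997), Section II.5). *Let $\Omega$ be an open disc or half-plane, with Green function $G(z,v)=-\log|\psi_v(z)|$. Let $K\subset\Omega$ be a finite union of nondegenerate continua. A unique probability measure $\mu$ on $K$ minimizes the energy $\iint G\,d\mu\,d\mu$. The minimum $V$ lies in $(0,\infty)$, and $\int G(z,v)\,d\mu(v)=Vp_K(z)$ for all $z\in\Omega$.*

**Theorem B.2** (Two-point bound; Tsybakov (2009), Theorem 2.2). *If the Kullback divergence between the laws of the data under $f_1$ and $f_0$ is at most $A$, then every estimator $\widetilde f$ satisfies*

$$\max_{l=0,1}\mathbb E_{f_l}\|\widetilde f-f_l\|^2\ge\frac{e^{-A}}{16}\|f_1-f_0\|^2.$$

**Theorem B.3** (Gaussian vectors). *Let $X$ be a finite-dimensional Gaussian vector, not necessarily centered, with $\mathbb E\|X\|^2\le\rho$. Then $\mathbb E\|X\|^4\le3\rho^2$, and $\mathbb P(\|X\|>\sqrt\rho\,(1+t))\le e^{-t^2/2}$ for all $t>0$.*

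The first bound is a direct computation. The second follows from Gaussian concentration (Boucheron et al. (2013), Theorem 5.6).
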